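# Logarithmically many signals suffice in random matching markets with bounded scores

Claude

*Autonomous unpublished manuscript*

## Abstract

In many labor markets, signals determine who interviews with whom, and a stable matching is then formed among the interviewed pairs. The matching is *perfect interim stable* if no pair, interviewed or not, prefers to deviate. Allman, Ashlagi, Saberi and Yu showed that in a balanced random market with $n$ agents, one-side signaling achieves this with order $\log^2 n$ signals per agent, and not with fewer.

We show that fewer signals suffice when both sides signal. Suppose the score distributions are fixed and bounded above, and that an interview can improve an impression. We give a mechanism with $O(\log n)$ signals per agent under which, with high probability, every stable matching is perfect interim stable, whichever side is short. If an interview can also worsen an impression and the two sides have comparable sizes, no non-adaptive interview schedule achieves a smaller order. If agents instead signal all partners above a score cutoff, the threshold in balanced markets with uniform scores is of order $\log^{3/2}n$. For arbitrary score distributions and short-side signaling, we lower the constant in the earlier theorem from $8$ to $1+\epsilon$, which is best possible.

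## 1 Introduction

Applicants to medical residencies and the programs that hire them learn their preferences through costly interviews. Many specialties now ration interviews by letting applicants send a limited number of signals. A designer wants few signals, but also wants to avoid pairs who never met and would prefer each other to their final partners.

Allman, Ashlagi, Saberi and Yu (2025) studied this tradeoff in random markets. Their main theorem concerns the mechanism in which each agent on one side signals its top $d$ partners. Let $p$ be the probability that an interview does not worsen an impression, and suppose it is bounded away from zero. With short-side signaling, a slowly growing $d$ removes all blocking pairs outside a vanishing fraction of agents. Removing all of them in a balanced market takes order $\log^2 n$ signals. This second guarantee covers every stable matching only when the signaling side is strictly shorter, and signaling by the long side can fail. Their guarantee for both-side signaling also uses order $\log^2 n$ signals.

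We ask whether $\log^2 n$ is inherent to the problem. For bounded scores it is not, and we determine the optimal order.

### 1.1 Model overview

We use the model of Allman et al. Each agent has an independent pre-interview score for each potential partner, and an interview adds an independent shock to that score. Signals are sent simultaneously and depend only on the sender's own pre-interview scores. A pair interviews if either member signals the other, and only interviewed pairs can be matched.

### 1.2 Contributions

Our main mechanism lets both sides signal. Each agent signals partners whose scores lie a fixed distance *below* the top of the score range.

**Theorem (Informal).**

- *Suppose the score distributions are fixed and bounded above, and shocks can be positive. For any sizes of the two sides, there is a both-side mechanism with at most $d=o(n)$ signals per agent on average that has the following properties.*
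  - *(Sparse regime) One set of agents, of expected size $O(ne^{-cd})$, meets all interim blocking pairs of all stable matchings.*
  - *(Dense regime) If $d\ge C\log n$, then with high probability every stable matching is perfect interim stable.*
  - *(Optimality) If shocks can also be negative and the sides have comparable sizes, no non-adaptive interview schedule improves either bound beyond the values of $c$ and $C$.*
- *For arbitrary score distributions, the dense-regime theorem of Allman et al. for short-side signaling holds with $1+\epsilon$ in place of their constant $8$. No constant below $1$ is valid.*

For comparison, one-side signaling in a balanced market leaves $ne^{-(1+o(1))\sqrt d}$ agents unmatched when $\omega(1)\le d=o(\log^2n)$ (Kanoria, Min and Qian, 2020). Our mechanism thus replaces $\sqrt d$ by $d$ in the sparse regime and $\log^2n$ by $\log n$ in the dense regime. It also removes the dependence on which side is short and on which stable matching is selected.

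We prove three further results.

- When both sides signal their best partners by a cutoff rule and the scores have power-law upper tails at a finite endpoint, the balanced threshold is $\log^{1/\gamma}n$ for an explicit $\gamma\in(1/2,1]$.
- For normal pre-interview scores and shocks that are bounded above and can be positive, $O(\log n)$ short-side signals suffice if the receivers may decline some of them.
- For bounded scores, the $O(\log n)$ bound extends to markets with a fixed number of large tiers.

### 1.3 Literature review

**Interviews and signals.** The closest work is Allman et al. (2025). Ashlagi, Chen, Roghani and Saberi (2025) give non-adaptive schedules with $O(\log^2n)$ interviews per agent for one tier and $O(\log^3n)$ for tiers of arbitrary sizes. They also note an $\Omega(\log n)$ lower bound for ex ante identical agents. Our lower bound is of the same kind, but allows the schedule to depend on all pre-interview scores. Babaioff, Gil and Romm (2026) show that *adaptive* scheduling needs only about two interviews per applicant in expectation when agents are ex ante indifferent.

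**Competition in random markets.** Ashlagi, Kanoria and Leshno (2017) established the advantage of the short side. Kanoria et al. (2020) and Potukuchi and Singh (2024) located the $\log^2n$ threshold for matching every agent under independent uniform preferences. We get below it because signals from both sides make the two utilities on an interview negatively dependent.

**Techniques.** Exposing deferred acceptance as a coupon-collector process goes back to Wilson (1972). Testing for stable partners by truncation or rejection chains appears in Knuth, Motwani and Pittel (1990), Immorlica and Mahdian (2005), and Cai and Thomas (2022). Allman et al. observe that, without shocks, a matched edge of the both-side graph is rarely favored by both endpoints. They use this count to prove a failure result, and we use a count of the same type to prove success. Two classes of edges that the two sides rank in opposite orders also occur in the construction of dominant matchings by Cseh and Kavitha (2018).

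### 1.4 Notation and paper organization

Logarithms are natural. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. We write $x\lesssim y$ for $x=O(y)$, and $x\asymp y$ when this holds in both directions. Unless stated otherwise, the score distributions are fixed and constants may depend on them.

Section 2 gives the model, Section 3 the results, and Section 4 the main idea. Section 5 concludes. Complete proofs are in the appendices.

## 2 Model setup and key concepts

There are $n_{\mathcal A}$ applicants and $n_{\mathcal J}$ firms. Put
$$n=n_{\mathcal A}+n_{\mathcal J},\qquad M=\min\{n_{\mathcal A},n_{\mathcal J}\},\qquad N=\max\{n_{\mathcal A},n_{\mathcal J}\}.$$
For each potential partner $i'$, agent $i$ has a pre-interview score $B_{i,i'}$ with continuous law $\mathbb B$ and a shock $A_{i,i'}$ with law $\mathbb A$. All these variables are independent. Write $A,B$ for generic independent copies, $a^*,b^*$ for the suprema of their supports, and $p=\mathbb P(A\ge0)$.

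The *interview graph* $H$ consists of the pairs that interview. The interim utility of $i$ for $i'$ is $U_{i,i'}=B_{i,i'}+A_{i,i'}$ if they interview, and $B_{i,i'}$ otherwise. For a matching $\Phi$ on $H$, let $u_i=u_i(\Phi)$ be the utility of $i$ for its partner, with $u_i=-\infty$ if $i$ is unmatched.

**Definition 1 (Interim stability).** An applicant and a firm form an *interim blocking pair* if each has a higher interim utility for the other than for its own assignment. A matching is *stable* if no edge of $H$ is such a pair, and *perfect interim stable* if there is no such pair at all. A stable matching is *almost interim stable* if it becomes perfect interim stable after $o(n)$ agents are removed.

A set of agents is a *cover* if it meets every interim blocking pair of every stable matching on $H$. Removing a cover, together with the partners of its members, makes any stable matching perfect interim stable.

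**Assumption 1 (Bounded scores).** $b^*<\infty$ and $0<a^*<\infty$.

**Definition 2 (Window mechanisms).** Fix an interval $W$ with $\mathbb P(B\in W)=d/N$. Every agent $i$ signals each partner $i'$ with $B_{i,i'}\in W$. We use two choices of $W$.

- The *top window* is $W=(b_n,b^*]$, with $b_n$ determined by $d/N$.
- Under Assumption 1, let $w_0=b^*-a^*/2$ and let $w$ be a median of $B$ given $B>w_0$. A *shaded window* is any $W\subseteq(w_0,w]$. One exists for large $n$ when $d=o(n)$.

Each agent sends at most $d$ signals on average. If $d\ge\log n$, a Chernoff bound shows that w.h.p. nobody sends more than $6d$ signals or has more than $12d$ interviews. The top window is the cutoff form of the both-side mechanism of Allman et al.: agents signal their favorite partners, but the number of signals is binomial instead of exactly $d$.

## 3 Main results and discussions

### 3.1 Single-tiered market

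#### 3.1.1 Both-side signaling

Under Assumption 1 we have $w<b^*$, so
$$\rho=\mathbb P(A\ge a^*/2)\,\mathbb P(A+B>w+a^*)>0 .$$

**Theorem 1 (Effectiveness of shaded signaling).** *Suppose Assumption 1 holds, and let $H$ be formed by a shaded window with $1\le d=o(n)$. For all large $n$ and any sizes of the two sides, there is a cover $Z$ with*
$$\mathbb E|Z|\le 5M e^{-\rho d/4}.$$
*In particular:*

- *If $d\to\infty$, then w.h.p. every stable matching is almost interim stable.*
- *If $d\ge(5/\rho)\log n$, then w.h.p. every stable matching is perfect interim stable.*

Call $H$ *non-adaptive* if it is a function of the pre-interview scores and of randomness independent of all scores. This includes all signaling mechanisms above, as well as a central planner who sees every pre-interview score.

**Theorem 2 (Failure of sparser schedules).** *Suppose $b^*<\infty$, $\mathbb P(A<0)>0$, and $M\ge\lambda n$ for a fixed $\lambda>0$. There is a constant $C$ with the following property. If $1\le d\le(\log n)/(4C)$ and $H$ is non-adaptive with at most $dn$ edges, then w.h.p. there are at least $ne^{-Cd}$ disjoint pairs, each of which is an interim blocking pair of every matching on $H$.*

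Under the hypotheses of both theorems, the optimal number of interviews per agent is therefore $\Theta(\log n)$.

**Remark 1.** Both sides are needed for this. If only applicants signal, each choosing $d$ firms by a rule that ignores names, their preference lists are uniformly random. Fact 3(ii) in Appendix A then forces $d\ge(1-o(1))\log^2N$ in a balanced market.

**Remark 2.** The constant in Theorem 1 cannot depend on $p$ alone. Take a balanced market with $A$ uniform on $[-1,1]$ and $B$ uniform on $[0,n^{-5}]$. W.h.p. the shocks alone determine all preferences on $H$. By Fact 3(i), every window mechanism with $d\le\frac13\log^2N$ then fails.

Signaling one's favorite partners can also beat $\log^2n$, with an exponent that depends on the upper tails.

**Theorem 3 (Threshold for top signaling).** *Suppose $b^*<\infty$ and $\mathbb P(A>0)>0$. Let $H$ be formed by the top window with $1\le d=o(\sqrt n)$. There are constants $c,C>0$ such that the following hold for large $n$.*

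*(a) There is a cover $Z$ with $\mathbb E|Z|\le5Me^{-c\sqrt d}$.*

*(b) Suppose also that $a^*<\infty$ and that, for some $\alpha\ge0$ and $\beta>0$,*
$$\mathbb P(A>a^*-x)\asymp x^\alpha,\qquad \mathbb P(B>b^*-x)\asymp x^\beta\qquad(0<x\le1).$$
*Put $\gamma=(\alpha+\beta)/(2\alpha+\beta)$. Then there is a cover $Z$ with $\mathbb E|Z|\le5Me^{-cd^\gamma}$. Hence if $d\ge C\log^{1/\gamma}n$, w.h.p. every stable matching is perfect interim stable.*

*(c) Under the hypotheses of (b), if $n_{\mathcal A}=n_{\mathcal J}$ and $d\le c\log^{1/\gamma}n$, then w.h.p. no stable matching is perfect interim stable.*

Uniform scores and shocks give the threshold $\log^{3/2}n$. Uniform scores with $\pm1$ shocks give $\log n$.

**Remark 3.** Allman et al. conjecture that sparse both-side signaling succeeds only when shocks exceed a threshold magnitude. For the top window and a fixed bounded $\mathbb B$, part (a) shows that any such threshold tends to zero. Every fixed shock law with $\mathbb P(A>0)>0$ gives almost interim stability as $d\to\infty$, however small its scale.

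#### 3.1.2 One-side signaling

We now turn to the original mechanism, in which each applicant signals exactly her top $d$ firms. Let $n_{\mathcal A}=\delta n_{\mathcal J}$ with $0<\delta\le1$, and put
$$r_n=\frac1\delta\log\!\Big(\frac1{1-\delta+\delta^2/n_{\mathcal J}}\Big)\log n_{\mathcal A}.$$
Theorem 4 of Allman et al. proves the conclusion of part (a) below when $d\ge 8r_n/p$.

**Theorem 4 (Sharp constant for one-side signaling).** *Fix $\epsilon\in(0,1)$ and let $n_{\mathcal A}\to\infty$.*

*(a) Let $\mathbb A$ be any law with $p>0$ and $\mathbb B$ any continuous law, both possibly depending on $n$. Suppose $(1+\epsilon)r_n/p\le d\le n_{\mathcal J}$. If $\delta<1$, then w.h.p. every stable matching is perfect interim stable. If $\delta=1$, then w.h.p. the applicant-optimal one is.*

*(b) Fix $p\in(0,1]$. Let $B$ be uniform on $[0,1]$, and let $A$ equal $0$ with probability $p$ and $-2$ otherwise. If $\delta\to1$ and $d\le(1-\epsilon)r_n/p$, then w.h.p. no stable matching is perfect interim stable.*

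For $\delta\to1$ and the applicant-optimal matching, (a) can be deduced from Potukuchi and Singh (2024). Our proof covers all $\delta$ and, when $\delta<1$, all stable matchings.

The simulations of Allman et al. use normal scores and uniform shocks, which violate Assumption 1. For these distributions we reach order $\log n$ by letting firms screen signals.

**Theorem 5 (Effectiveness of screened signaling).** *Let $\mathbb B$ be normal, $0<a^*<\infty$, and $n_{\mathcal A}\le n_{\mathcal J}$. There is a mechanism in which only applicants signal, and a firm declines some signals on the basis of the signal's type and its own pre-interview score, such that w.h.p.:*

- *Every agent has $O(\log n)$ signals and interviews.*
- *If $n_{\mathcal A}<n_{\mathcal J}$, every stable matching is perfect interim stable. If $n_{\mathcal A}=n_{\mathcal J}$, the applicant-optimal one is.*

### 3.2 Multi-tiered market

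Divide each side into a fixed number of tiers, each with at least $\lambda n$ agents. Add to each utility a common value for the partner's tier. Assume that every agent prefers any partner in a higher tier to any partner in a lower tier, whatever the scores.

**Theorem 6 (Effectiveness in tiered markets).** *Suppose Assumption 1 holds. Let every agent signal each partner, in any tier, whose idiosyncratic score $B_{i,i'}$ lies in a shaded window. If $\frac{5}{\rho\lambda}\log n\le d=o(n)$, then w.h.p. every stable matching is perfect interim stable.*

When cumulative tier sizes on the two sides coincide, Theorem 8 of Allman et al. uses order $\log^2n$ signals. It also assumes log-concave shocks or an atom at the top, and covers only the two optimal matchings.

## 4 Proof sketch using safety edges

Under one-side signaling in a balanced market, firms receive about $\log n$ proposals each before all are matched. An interview then leads to an available firm with probability about $1/\log n$. Each applicant needs about $\log n$ available firms in expectation for all applicants to succeed. The product is $\log^2n$.

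Shaded signaling removes the first factor. Call an agent *delighted* if its utility exceeds $w+a^*$. An interview cannot delight an agent who requested it, but it delights the other party with constant probability. So in every matching, at least half of all agents are not delighted.

Suppose many firms are not delighted. An applicant has $\Theta(d)$ *safety edges*, which would delight the firm and give her more than $b^*$. If one of these firms is not delighted, stability guarantees her more than $b^*$, so she prefers her partner to every firm she did not interview. This should fail with probability $e^{-\Omega(d)}$. If many applicants are not delighted, the same reasoning applies to firms.

The difficulty is that the set of delighted firms depends on her edges and on the choice of stable matching. Lemma 1 handles both dependencies. It reduces the question for all stable matchings to one run of deferred acceptance, in which firms become delighted in nearly uniform order.

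## 5 Conclusion

For bounded scores, signals from both sides reduce the interviews needed for perfect interim stability to order $\log n$. This order is optimal under the hypotheses of Theorem 2. For general scores, we have found the sharp constant in the guarantee for one-side signaling.

The results have limits. The constant $1/\rho$ can be large, so the gain is asymptotic. We do not claim that shaded or screened signaling is incentive compatible. We have not proved Theorem 3 for exactly $d$ signals per agent, and the optimal order for unbounded shocks remains open.

## A Preliminary facts

Since $\mathbb B$ is continuous, preferences are almost surely strict. We write DA for applicant-proposing deferred acceptance.

**Fact 1** (Gale and Shapley, 1962; McVitie and Wilson, 1970). DA makes the same proposals in whatever order it is run. Among stable matchings, its outcome is best for every applicant and worst for every firm. All stable matchings match the same set of agents.

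**Fact 2** (Chernoff). Let $X$ be a sum of independent Bernoulli variables with mean $\mu$, and let $\bar\mu\ge\mu$. For $\epsilon>0$,
$$\mathbb P(X\le(1-\epsilon)\mu)\le e^{-\epsilon^2\mu/2},\qquad \mathbb P(X\ge(1+\epsilon)\bar\mu)\le e^{-\epsilon^2\bar\mu/(2+\epsilon)}.$$

**Fact 3** (Potukuchi and Singh, 2024, Theorems 1 and 2; for the form (ii), see the proof of Remark 4 in Allman et al.). Fix $\epsilon>0$, and let preferences be independent and uniform. W.h.p. DA leaves an applicant unmatched in each of the following cases:

(i) The market is balanced, edges are independent and equally likely, and the mean degree is at most $(1-\epsilon)\log^2N$.

(ii) $\delta\le1$, $\delta\to1$, and applicants have independent uniformly random lists of a common length at most $(1-\epsilon)r_n$.

Fact 3 is used only in Remarks 1 and 2 and in Theorem 4(b).

## B Stability analysis via safety edges

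Call $H$ *pairwise* if the presence of an edge is a function of the four scores of that pair, and the function is the same for all pairs. Window mechanisms give pairwise graphs.

Fix levels $c_{\mathcal A},t_{\mathcal A},c_{\mathcal J},t_{\mathcal J}\in[-\infty,\infty)$, and write $c_i,t_i$ for the levels of the side of agent $i$.

- Agent $i$ is *satisfied* if $u_i>c_i$, and *delighted* if $u_i>t_i$.
- An edge $\{i,i'\}$ is a *safety edge of $i$* if $U_{i,i'}>c_i$ and $U_{i',i}>t_{i'}$.
- An edge $\{i,i'\}$ is *mutual* if $U_{i,i'}>t_i$ and $U_{i',i}>t_{i'}$.

**Lemma 1.** *Let $H$ be pairwise, and let $0\le\Delta<r$ be integers. Suppose each pair is a safety edge of its applicant with probability at least $s$. For an applicant $a$, let $E_a$ be the event that some stable matching leaves $a$ unsatisfied and at least $r$ firms undelighted. Then*
$$\mathbb P(E_a\text{ and all degrees are at most }\Delta)\le e^{-s(r-\Delta)}.$$
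*The same holds with the sides exchanged.*

*Proof.* We may assume $r\le n_{\mathcal J}$. Put $m=n_{\mathcal J}-r$ and $n'=n_{\mathcal J}-\Delta>m$. Let $S$ be the set of firms joined to $a$ by a safety edge of $a$.

*Step 1: reduction to one run of DA.* Form $H'$ from $H$ by deleting all edges between $a$ and $S$, and all edges $(b,j)$ with $j\in S$ and $U_{j,b}\le t_{\mathcal J}$.

Suppose $\Phi$ witnesses $E_a$. Then $a$ strictly prefers every $j\in S$ to her assignment, so stability gives $u_j(\Phi)>U_{j,a}>t_{\mathcal J}$. Hence no edge of $\Phi$ was deleted, and $\Phi$ is stable on $H'$. Let $\Psi$ be the outcome of DA on $H'$. By Fact 1, $\Psi$ matches all of $S$, and $u_j(\Psi)\le u_j(\Phi)$ for every firm $j$.

Run DA on $H'$ using the lists of $H$, with proposals along deleted edges rejected at once. *Mark* a firm $j$ when it first receives a proposal from some $b\ne a$ with $U_{j,b}>t_{\mathcal J}$. Such an edge is not deleted, so a marked firm is delighted in $\Psi$ and therefore in $\Phi$. Every firm in $S$ is matched along an undeleted edge, so it is marked. Thus $E_a$ implies the event
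$$F=\{\text{all of $S$ is marked, and at most $m$ firms are marked}\}.$$

*Step 2: the order of marking.* Condition on the scores of all pairs containing $a$. For each $b\ne a$, condition also on the list of values $(U_{b,j},U_{j,b})$ on her edges, in her order of preference, with the names of the firms erased. Suppose all lists have length at most $\Delta$. Since the pairs are i.i.d., the erased names on each list form a uniformly random sequence of distinct firms, independently across applicants. Reveal each name when the proposal is made.

Suppose $i$ firms are marked and $k$ firms of $S$ are unmarked, where $1\le k\le m-i$. Given the past, and given that the next proposal marks a firm, that firm is uniform among the unmarked firms that the proposer has not tried. There are at least $n'-i$ of these. So it lies in $S$ with probability at most $k/(n'-i)$.

Define
$$\psi(i,k)=\binom{m-i}{k}\Big/\binom{n'-i}{k}\quad\text{for }k\le m-i,$$
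and $\psi(i,k)=0$ otherwise. This is the probability that a uniform $(m-i)$-subset of an $(n'-i)$-set contains $k$ given points. For $1\le k\le m-i$, we have $\psi(i+1,k-1)\ge\psi(i+1,k)$ and
$$\psi(i,k)=\frac k{n'-i}\,\psi(i+1,k-1)+\Big(1-\frac k{n'-i}\Big)\psi(i+1,k).$$
Hence $\psi(i,k)$ is a nonnegative supermartingale along the run, stopped when $k=0$, when $k>m-i$, or when DA ends. On $F$ it stops at $k=0$, where it equals $1$. The conditional probability of $F$ is therefore at most
$$\psi(0,|S|)\le\Big(\frac m{n'}\Big)^{|S|}\le\Big(1-\frac{r-\Delta}{n_{\mathcal J}}\Big)^{|S|}.$$
Finally, $|S|$ is binomial with $n_{\mathcal J}$ trials and success probability at least $s$. Averaging gives the bound $(1-s(r-\Delta)/n_{\mathcal J})^{n_{\mathcal J}}\le e^{-s(r-\Delta)}$. ∎

**Proposition 1.** *Let $H$ be pairwise. Suppose a pair is an edge with probability $o(1)$, and a mutual edge with probability at most $1/(4N)$. Suppose also that, for each of its two members, the pair is a safety edge of that member with probability at least $s$. Then for large $n$:*

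*(a) With probability $1-e^{-\Omega(n)}$, all degrees are at most $N/12$, and every matching on $H$ leaves at least $N/3$ applicants or at least $N/3$ firms undelighted.*

*(b) There is a set $Z$ with $\mathbb E|Z|\le5Me^{-sN/4}$ such that, in each stable matching, either all applicants outside $Z$ are satisfied or all firms outside $Z$ are satisfied.*

*Proof.* Degrees have mean $o(N)$, and the number of mutual edges is binomial with mean at most $N/4$. Let $G$ be the event that all degrees are at most $N/12$ and there are at most $N/3$ mutual edges. By Fact 2, $\mathbb P(G^c)=e^{-\Omega(n)}$.

A matching has at most $M$ edges, and only a mutual edge delights two agents. On $G$, at most $M+N/3$ agents are delighted, so at least $2N/3$ are not. This proves (a).

For (b), take $r=\lceil N/3\rceil$ and $\Delta=\lfloor N/12\rfloor$, so that $r-\Delta\ge N/4$. On $G$, let $Z$ consist of the agents $i$, on either side, for which the event $E_i$ of Lemma 1 occurs. Off $G$, let $Z$ contain everyone. By (a), $Z$ has the stated property.

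If $M<N/3$, then $E_i$ is impossible for agents on the long side. Otherwise $n\le4M$. In both cases at most $4M$ agents contribute on $G$, so Lemma 1 gives
$$\mathbb E|Z|\le4Me^{-sN/4}+ne^{-\Omega(n)}.$$
Since $s=o(1)$, the last term is at most $e^{-sN/4}$ for large $n$. ∎

When $c_{\mathcal A}=c_{\mathcal J}=b^*$, the set $Z$ is a cover. Indeed, an interim blocking pair of a stable matching did not interview. Both of its members therefore have utility below $b^*$, and neither is satisfied.

## C Analysis for single-tiered market

### C.1 Proof of Theorem 1

Take $c_i=b^*$ and $t_i=w+a^*$ on both sides. If $i$ signals $i'$, then $U_{i,i'}\le w+a^*$. Every edge has a sender, so no edge is mutual.

A pair $\{i,i'\}$ is a safety edge of $i$ whenever
$$B_{i,i'}\in W,\qquad A_{i,i'}\ge a^*/2,\qquad U_{i',i}>w+a^*,$$
because the first two conditions give $U_{i,i'}>w_0+a^*/2=b^*$. The three events are independent, and they hold together with probability $\rho d/N$. Proposition 1(b) with $s=\rho d/N$ gives the cover.

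By Markov's inequality, w.h.p. $|Z|=o(M)$ when $d\to\infty$, and $Z=\emptyset$ when $d\ge(5/\rho)\log n$. ∎

### C.2 Proof of Theorem 2

Choose $h>0$ with $q=\mathbb P(A\le-h)>0$, and put $C=(2/\lambda)\log(1/q)+\log(8/\lambda)$.

Call a pair *tempting* if both of its pre-interview scores exceed $b^*-h$. Pairs are tempting independently, with a constant probability $\omega>0$. Let $\ell=\lceil n^{2/3}\rceil$. By Fact 2 and a union bound over at most $2^n$ choices, w.h.p. any $\ell$ applicants and $\ell$ firms span at least $\omega\ell^2/2>dn$ tempting pairs. At least one of these is not an edge of $H$.

Call an agent *unlucky* if its own shock is at most $-h$ on each of its edges. An unlucky agent has utility at most $b^*-h$ in every matching on $H$. On each side, at least $\lambda n/2$ agents have degree at most $2d/\lambda$. Given $H$ and the pre-interview scores, these agents are unlucky independently, each with probability at least $q^{2d/\lambda}$.

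The expected number of unlucky agents on each side is thus at least $4ne^{-Cd}$, and $ne^{-Cd}\ge n^{3/4}$. W.h.p. each side has at least $2ne^{-Cd}$ of them.

A tempting non-edge between two unlucky agents blocks every matching. Choose disjoint pairs of this kind greedily. This is possible while $\ell$ unlucky agents remain on each side, so we obtain at least $2ne^{-Cd}-\ell\ge ne^{-Cd}$ pairs. ∎

### C.3 Proof of Theorem 3

Define the continuous functions
$$f(t)=\mathbb P(A+B>t\mid B\in W),\qquad g(t)=\mathbb P(A+B>t).$$
Since $W$ is the top window, $f\ge g$. Put $\sigma=g(b^*)$, which is positive because $\mathbb P(A>0)>0$.

Take $c_i=b^*$ and $t_i=t$ on both sides. A pair is a mutual edge with probability at most $2(d/N)f(t)g(t)$. It is a safety edge of $i$ if $i'$ signals $i$, $U_{i',i}>t$ and $U_{i,i'}>b^*$. This has probability $(d/N)f(t)\sigma$. By Proposition 1,
$$d\,f(t)g(t)\le\tfrac18\quad\Longrightarrow\quad\text{there is a cover with }\mathbb E|Z|\le5Me^{-\sigma df(t)/4}.\tag{1}$$

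**Part (a).** Choose $t$ with $df(t)g(t)=1/8$. Then $f(t)\ge(8d)^{-1/2}$, and (1) applies.

**Part (b).** The event $A+B>a^*+b^*-x$ requires both terms to be within $x$ of their maxima. It holds if both are strictly within $x/2$. Hence, for $2(b^*-b_n)\le x\le1$,
$$f(a^*+b^*-x)\asymp x^\alpha,\qquad g(a^*+b^*-x)\asymp x^{\alpha+\beta}.\tag{2}$$
Put $x_0=\eta d^{-1/(2\alpha+\beta)}$ for a small constant $\eta>0$, and $t_0=a^*+b^*-x_0$. Since $d^2=o(N)$,
$$b^*-b_n\asymp(d/N)^{1/\beta}=o(d^{-1/\beta})=o(x_0),$$
so (2) applies at $x_0$. For small enough $\eta$ we get $df(t_0)g(t_0)\le1/8$ and $df(t_0)\asymp d^\gamma$. Now apply (1).

**Part (c).** Let $x_k=2^kx_0$ and $t_k=a^*+b^*-x_k$. Let $K=O(\log\log n)$ be the largest $k$ with $x_k\le1$. By Proposition 1(a), w.h.p. any stable matching $\Phi$ has at least $N/3$ agents of utility at most $t_0$ on one side. The events used below have symmetric versions that also hold w.h.p., so we may assume this side is the firms.

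*Few applicants have low utility.* For $k\le K$, call $(a,j)$ a *$k$-edge* if $j$ signals $a$, $U_{j,a}>t_0$ and $U_{a,j}>t_k$. By (2), its probability is
$$q_k=(d/N)f(t_0)g(t_k)\asymp2^{k(\alpha+\beta)}/N.$$
Given sets of at least $N/3$ firms and at least $6/q_k$ applicants span no $k$-edge with probability at most $e^{-2N}$. Since $(K+1)4^Ne^{-2N}\to0$, w.h.p. no such sets exist for any $k$. A $k$-edge between agents with $u_j\le t_0$ and $u_a\le t_k$ would block $\Phi$. Therefore
$$\#\{a:u_a(\Phi)\le t_k\}<6/q_k\lesssim N2^{-k(\alpha+\beta)}.\tag{3}$$

*DA makes few proposals.* For $k\le K$, let $R_{a,k}$ count the edges at $a$ with $U_{a,j}>t_k$. Let $R_{a,K+1}$ be the degree of $a$. These variables are binomial, with means $\mu_k\lesssim dx_k^\alpha\lesssim2^{k\alpha}d^\gamma$.

Let $k(a)$ be the least $k\le K$ with $u_a(\Phi)>t_k$, or $K+1$ if there is none. By Fact 1, applicant $a$ makes at most $R_{a,k(a)}$ proposals in DA. By (3), $O(N2^{-k(\alpha+\beta)})$ applicants have $k(a)=k$. The number of proposals is thus at most
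$$\sum_a2\mu_{k(a)}+\sum_{a,k}(R_{a,k}-2\mu_k)_+\ \le\ O\Big(Nd^\gamma\sum_{k\ge0}2^{-k\beta}\Big)+\sum_{a,k}(R_{a,k}-2\mu_k)_+ .$$
We have $(R-2\mu)_+\le(R-\mu)^2/(4\mu)$, and a binomial variable has variance at most its mean. So the last sum has expectation at most $N(K+2)/4$, and it is $o(N\log N)$ w.h.p. If $c$ is small enough, w.h.p. DA makes at most $\frac12N\log N$ proposals.

*Some firm receives no proposal.* Condition on the applicants' lists with names erased, as in Lemma 1. W.h.p. all have length at most $N/12$. When $i$ firms have received no proposal, the next proposal reaches one of them with probability at most $12i/(11N)$.

The number of proposals needed to reach every firm therefore dominates a sum of independent geometric variables with parameters $12i/(11N)$, for $1\le i\le N/2$. This sum has mean $(\frac{11}{12}-o(1))N\log N$ and variance $O(N^2)$. By Chebyshev's inequality, DA reaches every firm within $\frac12N\log N$ proposals with probability $o(1)$.

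So w.h.p. a firm is unmatched, and by balance so is an applicant. By Fact 1 they are unmatched in every stable matching, and they form an interim blocking pair. ∎

### C.4 Proof of Theorem 4

Here $M=n_{\mathcal A}$ and $N=n_{\mathcal J}$. By symmetry, each applicant's post-interview list is a uniformly random sequence of $d$ distinct firms. The lists are independent of each other and of the firms' scores. Replace each firm utility $U_{j,b}$ by its quantile $Y_{j,b}$. These quantiles are independent and uniform on $[0,1]$.

**Part (a).** Fix an applicant $a$, and let $S$ be the set of firms she signals with $A_{a,j}\ge0$. Say that a stable matching *fails* $a$ if she strictly prefers every firm in $S$ to her assignment. If it does not fail her, her utility is at least her pre-interview score for some signaled firm. She then belongs to no interim blocking pair.

If $M<N$, let $E_a$ be the event that some stable matching fails $a$. If $M=N$, let $E_a$ be the event that the applicant-optimal matching fails $a$. It suffices to show that $\mathbb P(E_a)=o(1/M)$. Put $k=\max\{N-M,1\}$.

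*Step 1: reduction to one run of DA.* Form $H'$ by deleting all edges $(b,j)$ with $j\in S$ and $Y_{j,b}\le Y_{j,a}$. If $M=N$, delete all edges at $a$ as well. We claim that, on $E_a$, some stable matching on $H'$ matches all of $S$ and leaves at least $k$ firms unmatched.

If $M<N$, a stable matching that fails $a$ has these properties, since it gives each firm in $S$ a partner better than $a$. If $M=N$, run DA on $H$, stop $a$ as soon as all of $S$ has rejected her, and let the others finish. The outcome leaves $a$ and some firm unmatched. It gives each firm in $S$ a partner better than $a$, and it has no blocking edge that avoids $a$. This proves the claim. By Fact 1, the outcome of DA on $H'$ has the same two properties.

*Step 2: Poisson clocks.* Condition on the scores of all pairs containing $a$. Give each firm an independent rate-one Poisson clock, whose rings carry independent uniform labels in $[0,1]$. Run DA on $H'$ as in Lemma 1. When $b\ne a$ is due to propose, advance time to the next ring of a firm $j$ that she has not tried. Take $j$ as her next choice and the label as $Y_{j,b}$. This generates the market with the correct law. Let $T$ be the time of the last ring used.

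For $j\in S$, let $\tau_j$ be the first ring of $j$ with label above $Y_{j,a}$. Put $\tau=\max_{j\in S}\tau_j$, with $\tau=0$ if $S$ is empty. On $E_a$ all of $S$ is matched, so $\tau\le T$.

A firm outside $S$ that has rung by time $T$ has received a proposal, because each ring was either used or skipped on account of an earlier proposal. Such a firm is matched. Thus on $E_a$, at least $k$ firms outside $S$ first ring after time $\tau$. Given $S$, their clocks are independent of $\tau$. Adding $|S|$ further independent clocks yields
$$\mathbb P(E_a)\le\mathbb P(\tau<\xi),\tag{4}$$
where $\xi$ is the $k$th largest of $N$ independent standard exponential variables, independent of $\tau$.

Averaging over $Y_{j,a}$ gives $\mathbb P(\tau_j>t)=\theta(t)$, where $\theta(t)=(1-e^{-t})/t$. Since $|S|$ is binomial with parameters $d$ and $p$,
$$\mathbb P(\tau\le t)=(1-p\theta(t))^d\le e^{-pd\theta(t)}.$$

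*Step 3: tail bounds.* Let $L=-\log(1-\delta+\delta^2/N)$. Then $\theta(L)=\delta(1-\delta/N)/L$ and $Ne^{-L}\le k+1$. For $u\ge1$ we have $\theta(uL)\ge\theta(L)/u$, so the hypothesis on $d$ gives
$$\mathbb P(\tau\le uL)\le M^{-(1+\epsilon)/u+o(1)}.\tag{5}$$
We claim that, for each fixed $u\ge1$,
$$\mathbb P(\xi>uL)\le M^{1-u+o(1)}.\tag{6}$$
This is trivial for $u=1$. For $u>1$ there are three cases.

- Suppose $k\le\log^2M$. Then $N=(1+o(1))M$ and $L\ge(1-o(1))\log M$. The union bound $Ne^{-uL}$ gives (6).
- Suppose $k>\log^2M$ and $\delta\ge1/2$. Then $e^{-L}\le2/3$ for large $N$. The number of exponentials above $uL$ has mean at most $(k+1)(2/3)^{u-1}$. By Fact 2, it reaches $k$ with probability $e^{-\Omega(k)}=M^{-\omega(1)}$.
- Suppose $\delta<1/2$. Then $z=e^{-L}\ge1/2$, and $(1-z^u)/(1-z)$ is increasing in $z$. The number of exponentials at most $uL$ has mean
$$N(1-z^u)\ge2(1-2^{-u})N(1-z)\ge2(1-2^{-u})(M-1).$$
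The event $\xi>uL$ forces this number to be at most $M$. Since $2(1-2^{-u})>1$, this has probability $e^{-\Omega(M)}$.

Choose $\eta>0$ such that $2/\eta$ is an integer and $2\sqrt{1+\epsilon}-\eta>2$. Put $v_i=1+i\eta$. By (4),
$$\mathbb P(E_a)\le\mathbb P(\tau\le L)+\mathbb P(\xi>3L)+\sum_{i=0}^{2/\eta-1}\mathbb P(\xi>v_iL)\,\mathbb P(\tau\le v_{i+1}L).$$
By (5) and (6), the first two terms are $o(1/M)$. The $i$th summand is at most $M^{-e_i+o(1)}$, where
$$e_i=v_{i+1}+\frac{1+\epsilon}{v_{i+1}}-1-\eta\ \ge\ 2\sqrt{1+\epsilon}-1-\eta\ >\ 1 .$$
Hence $\mathbb P(E_a)=o(1/M)$.

**Part (b).** Since $\delta\to1$, we have $r_n/\log n\to\infty$ and $d=O(\log^2n)$. Put $\ell=\min\{d,\lfloor(1-\epsilon/2)r_n\rfloor\}$. By Fact 2, w.h.p. every applicant has at most $\ell$ interviews with zero shock. These firms come first on her list.

By Fact 3(ii), w.h.p. DA on the lists cut at length $\ell$ leaves some applicant unmatched. That run is an initial part of a run on $H$. So this applicant has negative utility in every stable matching, and she prefers every firm that she did not interview.

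Now condition on $H$ and fix any applicant $a$. At least $N/2-d$ firms have degree at most $2d$ and are not adjacent to $a$. Independently, each of them has probability at least $1/(2d+1)$ of giving $a$ a higher pre-interview score than all of its neighbors. Since shocks are nonpositive, such a firm prefers $a$ to any possible partner. The probability that some applicant has no such firm is at most $Me^{-\Omega(N/d)}=o(1)$. Thus w.h.p. every stable matching has an interim blocking pair. ∎

### C.5 Proof of Theorem 5

After an affine change of scale, $B$ is standard normal. Let $h=a^*/4$ and $d=C\log n$ for a large constant $C$. Define $b_n$ by $\mathbb P(B>b_n)=2d/N$. Then $b_n\asymp\sqrt{\log n}$, and
$$\mathbb P(B>b_n+h)\le e^{-hb_n}\,\mathbb P(B>b_n)=o(1/N).\tag{7}$$
By (7) and the monotonicity of the density on $[0,\infty)$, for large $n$ there are intervals
$$W^+\subseteq(b_n,\,b_n+h],\qquad W^-\subseteq(b_n-2h,\,b_n-h],$$
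each of probability $d/N$.

Applicant $a$ signals firm $j$ if $B_{a,j}>b_n+h$ or $B_{a,j}\in W^+\cup W^-$. The firm declines exactly when the signal is of type $W^+$ and $B_{j,a}>0$. The resulting graph is pairwise. By Fact 2, w.h.p. every agent has $O(\log n)$ signals and interviews.

Take
$$c_{\mathcal A}=b_n+h,\qquad t_{\mathcal A}=b_n+3h,\qquad c_{\mathcal J}=-\infty,\qquad t_{\mathcal J}=a^*.$$
A satisfied applicant prefers her partner to every firm she did not interview. A firm is satisfied exactly when it is matched.

A $W^-$ edge cannot delight the applicant, and a $W^+$ edge cannot delight the firm. By (7), a pair is therefore a mutual edge with probability $o(1/N)$. There are two kinds of safety edge:

- A pair with $B_{a,j}\in W^-$, $A_{a,j}>3h$ and $U_{j,a}>a^*$ is a safety edge of $a$.
- A pair with $B_{a,j}\in W^+$, $A_{a,j}>3h$ and $B_{j,a}\le0$ is a safety edge of $j$.

Each kind has probability $\Omega(d/N)$. For large $C$, Proposition 1 shows that w.h.p. every stable matching either satisfies all applicants or matches all firms. If $n_{\mathcal A}<n_{\mathcal J}$, the second alternative is impossible, which proves this case.

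If $n_{\mathcal A}=n_{\mathcal J}$, apply Proposition 1 instead to the pairwise graph $H^\circ$ of edges with $U_{a,j}>c_{\mathcal A}$. It retains both kinds of safety edge. Under either alternative, DA on $H^\circ$ matches every applicant. DA on $H$ then makes the same proposals, so it satisfies every applicant. ∎

## D Analysis for multi-tiered market

We prove Theorem 6 using the tier-by-tier decomposition of Allman et al. At each stage, the *block* consists of the remaining agents in the highest remaining applicant tier and the highest remaining firm tier. We remove the agents that the stable matchings of the block match; by Fact 1, this set is well defined. We call the block *good* if all its stable matchings are perfect interim stable within it.

In a good block the smaller side is fully matched, so a tier is exhausted. As long as all earlier blocks are good, each block involves a new pair of tiers, and at least one of these tiers is intact. In particular, the number of blocks is bounded.

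The members of a block are determined by the scores of earlier tier pairs. Conditionally on those scores, the block is a single-tiered market whose long side has size $N'\ge\lambda n$. It runs a shaded window with parameter $dN'/N\ge\lambda d$. By Theorem 1, it fails to be good with probability at most $5ne^{-\rho\lambda d/4}=o(1)$. So w.h.p. all blocks are good, and the process ends with one side fully removed.

Let $\Phi$ be any stable matching on $H$. We show by induction that $\Phi$ restricts to a stable matching of each block. The agents removed earlier are matched among themselves. A member of the block who is matched outside it therefore has a partner in a lower tier, and prefers every partner in the block. Hence an edge that blocks the restriction would also block $\Phi$.

Finally, take any applicant and any firm, and consider the first block in which one of them is removed. If the other is also in that block, they do not form an interim blocking pair, because the block is good. Otherwise the other lies in a lower tier than the partner of the removed agent, who then does not want to deviate. So $\Phi$ is perfect interim stable. ∎
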